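# A Sharp Stability Condition for High-Order Schemes for One-Side Space Fractional Diffusion Equations with Vanishing Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Crank–Nicolson schemes for one-side space fractional diffusion equations of orders $\alpha\in(1,2)$ on a box of any dimension, with nonnegative coefficients that may vanish. We prove a discrete Gårding inequality that needs no positive lower bound. It gives unconditional $L^2$ stability whenever the $1/\alpha$-th power of each coefficient is Lipschitz in its own direction, and no weaker modulus of continuity suffices. This applies to the second-order weighted and shifted Grünwald (WSGD) scheme and to a class of dissipative Toeplitz schemes of arbitrary order. Convergence has full order for smooth solutions. If these powers are time-independent and Lipschitz in all variables, the equation is well posed and the schemes converge for all $L^2$ data. For $\alpha\le5/4$ we construct two-dimensional coefficients, of class $C^s$ for every $s<\alpha$, for which the WSGD scheme diverges on a smooth solution.

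Simple zeros on the boundary behave differently: the coefficient $1-x$ makes the WSGD scheme $L^2$-unstable for $\alpha\le3/2$. Nevertheless, for orders in $[\sqrt2,2)$, this scheme is stable in one explicit weighted norm for all nonnegative $C^2$ coefficients, and converges with second order to smooth solutions.

**Keywords:** one-side space fractional diffusion equation · degenerate coefficients · Gårding inequality · stability and convergence · high-order finite difference scheme

**Mathematics Subject Classification:** 35R11 · 35K65 · 65M06 · 65M12

## 1 Introduction

This paper concerns difference schemes for the one-side space fractional diffusion equation (OSFDE) with coefficients that are allowed to vanish. The one-dimensional problem, which is extended to any dimension in Section 3, is

$$
\begin{aligned}
&u_t=d(x,t)\,D_x^\alpha u+f(x,t),\qquad x\in(0,1),\ t\in(0,T],\\
&u(0,t)=u(1,t)=0,\qquad u(x,0)=\varphi(x).
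\end{aligned}\tag{1.1}
$$

Here $d\ge0$ is bounded, $\alpha\in(1,2)$, and $D_x^\alpha$ is the Riemann–Liouville derivative

$$
D_x^\alpha u(x)=\frac1{\Gamma(2-\alpha)}\frac{\partial^2}{\partial x^2}\int_0^x\frac{u(y)}{(x-y)^{\alpha-1}}\,dy .
$$

Vanishing coefficients occur in the standard test problems of the subject. The two-dimensional example of Tadjeran and Meerschaert [15] has orders $1.8$ and $1.6$, with coefficients proportional to $x^{2.8}y$ and $xy^{2.6}$. High-order schemes for such problems are hard to analyze. Their matrices are nonsymmetric and generally satisfy no maximum principle. Moreover, near a zero of $d$ there is no uniform dissipation to absorb the error made by freezing the coefficient.

The second-order weighted and shifted Grünwald difference (WSGD) formula was introduced in [16]. Vong and Lyu [17] proved stability for convex or concave coefficients of small oscillation. Lin, Lyu, Ng, Sun and Vong [8], whose paper is our starting point, treated every one-dimensional coefficient $d(x)$ bounded between positive constants. They posed the two-dimensional problem for nonnegative coefficients and reduced its stability to finding a uniformly well-conditioned energy matrix. They found one for separable coefficients with positive lower bounds, and under convexity and small-oscillation conditions. The latter conditions exclude a coefficient that vanishes on only part of a line in its own direction.

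For the symmetric Riesz derivative, stability with variable coefficients is studied in [10]. Lin and Ng [9, Lemma 3.6] compare $DS+SD$ with $2D^{1/2}SD^{1/2}$ for a symmetric Toeplitz matrix $S$ and a diagonal matrix $D$. We borrow this comparison. Their estimate relies on symmetry, and its constant is proportional to $1/\min d$. Other degenerate nonlocal problems have been treated by monotone schemes [1] and by schemes of first order in space [2]. For smooth symbols, the classical positivity results without ellipticity are those of Lax and Nirenberg [7] and Fefferman and Phong [3]. The Lax–Nirenberg remainder is $O(h)$, whereas (1.1) requires $O(h^\alpha)$ for a symbol that is not smooth.

In this paper, we prove unconditional stability, and full-order convergence to smooth solutions, under either of the following hypotheses.

- **(H1)** $d^{1/\alpha}$ is Lipschitz in $x$ with constant $L$. The order $\alpha\in(1,2)$ is arbitrary, and the difference formula is admissible in the sense of Definition 2.1.
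- **(H2)** $d-Kx^2/2$ is concave in $x\in[0,1]$ for some $K\ge0$. The order satisfies $\sqrt2\le\alpha<2$, and the formula is WSGD.

In several dimensions each coefficient must satisfy one of these in its own direction, uniformly in time and in the other variables. No positivity, separability or smallness is needed. Hypothesis (H1) is Itô's condition for the stochastic equation $dX=d(X)^{1/\alpha}dZ$ driven by a stable process. It gives $L^2$ stability, and we show that its modulus of continuity is sharp. Hypothesis (H2) covers every nonnegative $C^2$ coefficient. It gives stability in a norm with weight comparable to $(1-x)^{\alpha-2}$, and we show that a weight is needed when $\alpha\le3/2$.

Section 2 proves the two underlying matrix estimates and treats one dimension. Section 3 treats any dimension, and includes convergence theorems with assumptions on the data only. Section 4 gives the counterexamples.

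## 2 Stability and Convergence of the Discrete One-Dimensional Degenerate OSFDE

Let $h=1/(M+1)$, $\tau=T/N$, $x_i=ih$ and $t_n=n\tau$. The letters $c,C$ denote positive constants independent of the step sizes. We approximate $D_x^\alpha$ by $h^{-\alpha}G$, where

$$
(Gv)_i=\sum_{k\in\mathbb Z}\gamma_kv_{i+k},\qquad \gamma_k\in\mathbb R,\qquad \hat\gamma(\xi)=\sum_k\gamma_ke^{\mathbf ik\xi}.
$$

Vectors in $\mathbb R^M$ are extended by zero, and the resulting $M\times M$ Toeplitz matrix is also written $G$.

**Definition 2.1.** The formula $G$ is *admissible*, with accuracy $p>0$, if for $k\ne0$ and $|\xi|\le\pi$,

$$
|\gamma_k|\le C|k|^{-1-\alpha},\qquad \Re\hat\gamma(\xi)\le-c|\xi|^\alpha,\qquad |\hat\gamma(\xi)-(\mathbf i\xi)^\alpha|\le C|\xi|^{\alpha+p}.
$$

These conditions imply $|\hat\gamma(\xi)|\le C|\xi|^\alpha$, and hence $\sum\gamma_k=\sum k\gamma_k=0$.

The WSGD formula [16] is $(G_\alpha v)_i=\sum_{k\ge0}w_kv_{i-k+1}$, where

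$$
\sum_{k\ge0}w_kz^k=(1-z)^\alpha(a+bz),\qquad a=\frac\alpha2,\quad b=1-a.
$$

Write $(1-z)^\alpha=\sum g_kz^k$. Then $g_k>0$ for $k\neq1$, and

$$
w_0=a,\quad w_1=b-2a^2,\quad w_2=\frac{\alpha(\alpha^2+\alpha-4)}4,\quad w_k\ge0\ \ (k\ge3),\quad \sum_kw_k=0.\tag{2.1}
$$

Its generating function satisfies $|\hat\gamma(\xi)|\ge(\alpha-1)|2\sin(\xi/2)|^\alpha$. It also satisfies $-\Re\hat\gamma\ge|\cos(\alpha\pi/2)|\,|\hat\gamma|$ by [17, Theorem 3.1]. Thus $G_\alpha$ is admissible with $p=2$.

The Crank–Nicolson scheme is

$$
\frac{u^n-u^{n-1}}\tau=A\,\frac{u^n+u^{n-1}}2+f^{n-\frac12},\qquad 1\le n\le N,\tag{2.2}
$$

where $A=h^{-\alpha}DG$ and $D=\operatorname{diag}\big(d(x_i,t_{n-1/2})\big)$. The data are nodal values unless stated otherwise.

We call an exact solution *regular* if its truncation error in (2.2) satisfies

$$
\max_{i,n}|R_i^{n-\frac12}|\le C(\tau^2+h^p).\tag{2.3}
$$

This is the consistency hypothesis used in [8]. By Taylor's formula and the Fourier transform, it holds whenever the zero extension of $u$ is sufficiently smooth, since $d$ enters $R$ only as a bounded factor.

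*Notation.* We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the inner product and norm of $\ell^2$. We put $\|v\|^2=h|v|^2$ and $\|v\|_Q^2=h\langle Qv,v\rangle$. Products of sequences are pointwise.

### 2.1 An estimate on the field of values of $DG$

Define

$$
P_m(v)^2=\sum_{j\ne m}\frac{(v_j-v_m)^2}{|j-m|^{1+\alpha}},\qquad [v]^2=\sum_mP_m(v)^2 .
$$

The form $[v]^2$ has Fourier multiplier $\sum_{k\ne0}|k|^{-1-\alpha}|e^{\mathbf ik\xi}-1|^2$, which is comparable to $|\xi|^\alpha$ on $[-\pi,\pi]$. Therefore an admissible $G$ satisfies

$$
\langle Gv,v\rangle\le-c[v]^2,\qquad |\langle Gu,v\rangle|\le C[u][v].\tag{2.4}
$$

We use the discrete form of the Hardy–Littlewood maximal theorem.

**Lemma 2.1** (see [14, Chapters I and III]). *Let $v_m^*=\sup_{k\ge0}(2k+1)^{-1}\sum_{|j-m|\le k}|v_j|$. Then $|v^*|\le C|v|$. If $\kappa_k\ge0$ is a nonincreasing function of $|k|$, then $\sum_k\kappa_k|v_{m+k}|\le v_m^*\sum_k\kappa_k$.*

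**Theorem 2.1.** *Let $G$ be admissible. Suppose that $\sigma_i\ge0$ and $|\sigma_{i+1}-\sigma_i|\le\ell$ for $i\in\mathbb Z$. Put $s_i=\sigma_i^{\alpha/2}$ and $D=\operatorname{diag}(s_i^2)$. For all finitely supported real $u,v$,*

$$
|\langle G(su),sv\rangle-\langle DGu,v\rangle|\le C\Big(\ell^{\alpha/2}[su]\,|v|+\ell^{\alpha/2}|u|\,[sv]+\ell^\alpha|u|\,|v|\Big).\tag{2.5}
$$

*Consequently,*

$$
\langle DGu,u\rangle\le-c[su]^2+C\ell^\alpha|u|^2.\tag{2.6}
$$

*The constants depend only on $G$ and $\alpha$.*

*Proof.* The case $\ell=0$ is immediate. Otherwise we replace $\sigma$ by $\sigma/\ell$ and assume $\ell=1$. Put $\theta=\alpha/2$, $U=su$ and $V=sv$. The difference in (2.5) is

$$
X=\sum_{i\ne j}\gamma_{j-i}(s_j-s_i)V_iu_j,\qquad s_j-s_i=\int_{\sigma_i}^{\sigma_j}\theta r^{\theta-1}\,dr .
$$

Split each integral into the parts $r<4|j-i|$ and $r\ge4|j-i|$. This gives $X=X_1+X_2$.

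*Step 1: the term $X_1$.* The first part of the integral has modulus at most $|s_j-s_i|\le|j-i|^\theta$. It vanishes unless $\sigma_i<5|j-i|$. Applying Lemma 2.1 with $\kappa_k=\max\{|k|,\sigma_i/5,1\}^{-1-\theta}$ gives

$$
|X_1|\le C\sum_i|v_i|\,\sigma_i^\theta\sum_{|k|>\sigma_i/5}|k|^{-1-\theta}|u_{i+k}|\le C\sum_i|v_i|\,u_i^*.\tag{2.7}
$$

*Step 2: rearrangement of $X_2$.* Decompose the integral from $\sigma_i$ to $\sigma_j$ into integrals between consecutive values of $\sigma$. We obtain

$$
X_2=\sum_m\int_{\sigma_m}^{\sigma_{m+1}}\theta r^{\theta-1}F_m(r)\,dr,\qquad F_m(r)=\sum_{(i,j)\in\Pi}\operatorname{sgn}(j-i)\,\gamma_{j-i}V_iu_j,
$$

where $\Pi$ is the set of pairs with $\min\{i,j\}\le m<\max\{i,j\}$ and $|j-i|\le r/4$.

Fix $m$, and fix $r$ between $\sigma_m$ and $\sigma_{m+1}$. We may assume $r\ge4$, since otherwise $\Pi$ is empty. For $(i,j)\in\Pi$,

$$
\max\{|i-m|,|j-m|\}\le|j-i|\le r/4 .
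$$

Moreover, for $|j-m|\le r/4$ we have $r/2\le\sigma_j\le3r/2$, and so

$$
|s_j-s_m|\le Cr^{\theta-1}|j-m|.\tag{2.8}
$$

For any sequence $z$, the Cauchy–Schwarz inequality gives

$$
\sum_{0<|j-m|\le r/4}\frac{|z_j-z_m|}{|j-m|^\alpha}\le Cr^{1-\theta}P_m(z).\tag{2.9}
$$

*Step 3: the estimate of $F_m(r)$.* Insert the identity

$$
V_iu_j=V_mu_m+(V_i-V_m)u_j+v_m(U_j-U_m)+v_m(s_m-s_j)u_j .
$$

For $0<|k|\le r/4$, exactly $|k|$ pairs in $\Pi$ have $j-i=k$. Since $\sum k\gamma_k=0$, the first term contributes at most

$$
|V_mu_m|\,\Big|\sum_{|k|>r/4}k\gamma_k\Big|\le Cr^\theta r^{1-\alpha}|v_mu_m|\le Cr^{1-\theta}|v_m|u_m^*.
$$

For the second term, fix $i\ne m$. Lemma 2.1 gives

$$
\sum_{j:(i,j)\in\Pi}|\gamma_{j-i}u_j|\le C\sum_j\frac{|u_j|}{\max\{|i-m|,|j-m|\}^{1+\alpha}}\le \frac{Cu_m^*}{|i-m|^{\alpha}}.
$$

By (2.9), this term contributes at most $Cr^{1-\theta}P_m(V)u_m^*$.

For the last two terms, fix $j\ne m$ and use $\sum_{i:(i,j)\in\Pi}|\gamma_{j-i}|\le C|j-m|^{-\alpha}$. By (2.9), the third term contributes at most $Cr^{1-\theta}|v_m|P_m(U)$. By (2.8) and Lemma 2.1, the fourth contributes at most

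$$
Cr^{\theta-1}|v_m|\sum_{0<|j-m|\le r/4}|j-m|^{1-\alpha}|u_j|\le Cr^{1-\theta}|v_m|u_m^*.
$$

*Step 4: conclusion.* The common factor $r^{1-\theta}$ cancels the factor $r^{\theta-1}$ in $X_2$, and each interval of integration has length at most one. Together with (2.7), this yields

$$
|X|\le C\sum_m\big(P_m(U)|v_m|+P_m(V)u_m^*+|v_m|u_m^*\big).
$$

The Cauchy–Schwarz inequality and Lemma 2.1 give (2.5). Taking $v=u$, and using (2.4) and Young's inequality, gives (2.6). ∎

**Remark 2.1.** Every positive Lipschitz coefficient on $[0,1]$ satisfies (H1). So does the restriction of every nonnegative $d\in C^{1,\alpha-1}(\mathbb R)$, whatever its zero set. Indeed, for some $H>0$,

$$
0\le d(x)-r|d'(x)|+Hr^\alpha\qquad(r>0).
$$

Where $d(x)>0$, the choice $r=(d(x)/H)^{1/\alpha}$ gives $|d'|\le2H^{1/\alpha}d^{1-1/\alpha}$. This is the argument behind Glaeser's inequality $|\nabla d|\le C\sqrt d$ for nonnegative functions with bounded second derivatives [5].

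### 2.2 A weighted estimate for semiconcave coefficients

A smooth nonnegative function on $[0,1]$ can violate (H1) through a simple zero at an endpoint. To handle such zeros, define $\rho_j$ by

$$
\sum_{j\ge0}\rho_jz^j=(1-z)^{1-\alpha}.
$$

Then $\rho_0=1$ and $\rho_{j+1}/\rho_j=1-(2-\alpha)/(j+1)$. This recurrence and Bernoulli's inequality give

$$
(\alpha-1)j^{\alpha-2}\le\rho_j\le j^{\alpha-2},\qquad \rho_{j+1}\ge a\rho_j\quad(j\ge1),\qquad \rho_2=a\rho_1.\tag{2.10}
$$

Our energy matrix is

$$
Q_\alpha=h^{\alpha-2}\operatorname{diag}(\rho_M,\dots,\rho_1).
$$

It does not depend on $d$, and its $i$-th entry is comparable to $(1-x_i)^{\alpha-2}$. This function is integrable and at least one, so

$$
c\|v\|\le\|v\|_{Q_\alpha}\le C\max_i|v_i|.\tag{2.11}
$$

The weight is chosen for the following property.

**Lemma 2.2.** *Let $n\ge2$ and $\varepsilon\ge0$. If $d_{j+1}-2d_j+d_{j-1}\le\varepsilon$ for $1\le j<n$, then*

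$$
S_n:=\sum_{j=0}^ng_{n-j}\rho_jd_j\le\varepsilon .
$$

*Proof.* Put $\pi_j=g_{n-j}\rho_j$. The sums $\sum\pi_j$, $\sum j\pi_j$ and $\sum j(j-1)\pi_j$ are the coefficients of $z^n$ in

$$
1-z,\qquad(\alpha-1)z,\qquad\frac{\alpha(\alpha-1)z^2}{1-z}.
$$

They therefore equal $0$, $0$ and $\alpha(\alpha-1)$.

The sequence $\tilde d_j=d_j-\varepsilon j(j-1)/2$ is concave, so it lies below an affine sequence that agrees with it at $j=n-1$. The weights $\pi_j$ annihilate affine sequences and are positive for $j\ne n-1$. Hence $\sum\pi_j\tilde d_j\le0$, which gives $S_n\le\varepsilon\alpha(\alpha-1)/2\le\varepsilon$. ∎

**Theorem 2.2.** *Under* (H2),

$$
h^{-\alpha}\langle Q_\alpha DG_\alpha u,u\rangle\le4K\langle Q_\alpha u,u\rangle\qquad(u\in\mathbb R^M).
$$

*Proof.* The case $M=1$ follows from $w_1<0$, so let $M\ge2$. Number the nodes from the right. Thus $d_j=d(1-jh)$ for $0\le j\le M+1$, and $(G_\alpha)_{jl}=w_{l-j+1}$, with $w_k=0$ for $k<0$. The second differences of $d_j$ are at most $\varepsilon=Kh^2$.

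Put $m_j=\rho_jd_j$ and $Z=\operatorname{diag}(m)G_\alpha+G_\alpha^T\operatorname{diag}(m)$. Then

$$
\langle Zu,u\rangle=\sum_jr_ju_j^2-\sum_{j<l}Z_{jl}(u_j-u_l)^2,\tag{2.12}
$$

where the row sums of $Z$ are

$$
r_j=m_j\sum_{l=1}^Mw_{l-j+1}+\sum_{l=1}^Mw_{j-l+1}m_l .
$$

We have $w_0+\dots+w_k\le0$ for every $k\ge1$. For $k\ge2$ this follows from (2.1). For $k=1$ it follows from $w_0+w_1=1-\alpha^2/2$ and $\alpha\ge\sqrt2$. Hence, for $2\le j\le M$, Lemma 2.2 gives

$$
r_j\le\sum_{l=0}^{j+1}w_{j+1-l}m_l=aS_{j+1}+bS_j\le\varepsilon .
$$

Here the added terms, with $l=0$ and possibly $l=M+1$, are nonnegative. For $j=1$ we use $d_2\le2d_1+\varepsilon$ and $b\le a$ to get

$$
r_1\le(w_1-w_0)m_1+w_0m_2\le\rho_1\big[(b-a)d_1+a^2\varepsilon\big]\le\varepsilon .
$$

Next, $Z_{jl}=w_{l-j+1}m_j\ge0$ for $l\ge j+2$. For the remaining entries, $d_{j+2}\ge0$ implies $2d_{j+1}\ge d_j-\varepsilon$. By (2.10),

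$$
Z_{j,j+1}=w_2m_j+w_0m_{j+1}\ge\rho_j\Big[\frac\alpha8(2\alpha^2+3\alpha-8)d_j-\frac{a^2\varepsilon}2\Big]\ge-\frac\varepsilon2,
$$

because $2\alpha^2+3\alpha-8>0$ for $\alpha\ge\sqrt2$.

Now (2.12) gives $\langle Zu,u\rangle\le3\varepsilon|u|^2$. Since $h^{2-\alpha}\le\rho_j/(\alpha-1)$,

$$
h^{-\alpha}\langle\operatorname{diag}(m)G_\alpha u,u\rangle\le\frac{3K}{2(\alpha-1)}\sum_j\rho_ju_j^2\le4K\sum_j\rho_ju_j^2.\qquad∎
$$

**Remark 2.2.** For $\alpha$ close to one, no coefficient-independent positive diagonal weight can replace $Q_\alpha$ in Theorem 2.2. With $K=0$, the leading $2\times2$ minor of $Z$ requires $(w_2m_1+w_0m_2)^2\le4w_1^2m_1m_2$. As $\alpha\to1$, this forces $m_2/m_1\to1$. But the ratios for $d=1$ and $d=1-x$ differ by a factor of two.

### 2.3 Stability and convergence

**Theorem 2.3.** *Under* (H1), *let $Q=I$ and $\mu=CL^\alpha$, with $C$ from (2.6). Under* (H2), *let $Q=Q_\alpha$ and $\mu=4K$. If $\mu\tau\le1$, then for every $h$ the scheme (2.2) is uniquely solvable and*

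$$
\|u^n\|_Q\le e^{2\mu t_n}\Big(\|u^0\|_Q+\tau\sum_{k=1}^n\|f^{k-\frac12}\|_Q\Big).\tag{2.13}
$$

*If the exact solution is regular, then $\max_n\|u(t_n)-u^n\|\le C(\tau^2+h^p)$.*

*Proof.* At every time level,

$$
\langle QAv,v\rangle\le\mu\langle Qv,v\rangle.\tag{2.14}
$$

Under (H1), this is (2.6) with $\ell=Lh$, after extending $\sigma_i=d_i^{1/\alpha}$ by constants. Under (H2), it is Theorem 2.2. In particular, $I-\tau A/2$ is invertible.

Test (2.2) with $Q(u^n+u^{n-1})$ and use (2.14). This gives

$$
\|u^n\|_Q-\|u^{n-1}\|_Q\le\frac{\mu\tau}2\big(\|u^n\|_Q+\|u^{n-1}\|_Q\big)+\tau\|f^{n-\frac12}\|_Q .
$$

Since $(2+\mu\tau)/(2-\mu\tau)\le e^{2\mu\tau}$, iteration proves (2.13).

The error solves (2.2) with zero initial value and source $R$. Its bound follows from (2.3), (2.11) and (2.13). ∎

The restriction $\mu\tau\le1$ does not involve $h$, so the stability is unconditional.

## 3 Extension to the Multi-Dimensional OSFDE

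On $\Omega=(0,1)^q$, consider

$$
u_t=\mathcal Lu+f,\qquad \mathcal L=\sum_{\nu=1}^qd_\nu(x,t)D_{x_\nu}^{\alpha_\nu},\qquad u|_{\partial\Omega}=0,\qquad u(\cdot,0)=\varphi,\tag{3.1}
$$

with bounded $d_\nu\ge0$ and $\alpha_\nu\in(1,2)$. Take arbitrary mesh sizes $h_1,\dots,h_q$, and put $h=\max_\nu h_\nu$. The scheme is (2.2) with

$$
A=\sum_\nu A_\nu,\qquad A_\nu=h_\nu^{-\alpha_\nu}\operatorname{diag}(d_\nu)\,G^{(\nu)},\tag{3.2}
$$

where $G^{(\nu)}$ is an admissible formula of accuracy $p$ acting in direction $\nu$. The discrete norms now carry the factor $h_1\cdots h_q$.

### 3.1 Stability and convergence of the multi-dimensional problem

**Theorem 3.1.** *Suppose that* (H1) *or* (H2) *holds for each $d_\nu$ as a function of $x_\nu$, uniformly in $t$ and in the other variables. Let $Q^{(\nu)}$ and $\mu_\nu$ be the corresponding quantities of Theorem 2.3, and put*

$$
Q=\bigotimes_\nu Q^{(\nu)},\qquad \mu=\sum_\nu\mu_\nu .
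$$

*If $\mu\tau\le1$, the scheme is uniquely solvable and satisfies (2.13) on every mesh. If the exact solution is regular, then*

$$
\max_n\|u(t_n)-u^n\|\le C(\tau^2+h^p).
$$

*Proof.* The matrix $A_\nu$ acts separately on the grid lines in direction $\nu$. On each such line, $Q$ is a positive multiple of $Q^{(\nu)}$. Summing (2.14) over the lines gives

$$
\langle QA_\nu v,v\rangle\le\mu_\nu\langle Qv,v\rangle.\tag{3.3}
$$

Summing over $\nu$ gives (2.14) for $A$. The bounds (2.11) hold for the product weight, so the proof of Theorem 2.3 applies. ∎

The coefficients of the example in [15] satisfy (H1). Moreover, if all orders lie in $[\sqrt2,2)$, the theorem applies to the WSGD scheme with *any* nonnegative $d_\nu\in C^2(\overline\Omega)$.

**Remark 3.1.** The proof of Theorem 2.1 uses only (2.4), the decay of $\gamma_k$, and $\sum k\gamma_k=0$. It therefore applies to $G^T$ as well. This gives $L^2$ stability for two-sided equations whose left and right coefficients each satisfy (H1), with no relation between them.

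**Remark 3.2.** For $q=2$ and time-independent coefficients, (3.3) also gives stability of the alternating direction scheme

$$
(I-\tfrac\tau2A_1)(I-\tfrac\tau2A_2)u^n=(I+\tfrac\tau2A_1)(I+\tfrac\tau2A_2)u^{n-1}+\tau f^{n-\frac12},
$$

without assuming that $A_1$ and $A_2$ commute. Following Kellogg [6], put $z^n=(I-\frac\tau2A_2)u^n$. The amplification matrix for $z^n$ is the product of the Crank–Nicolson matrices of $A_1$ and $A_2$, whose $Q$-norms are at most $e^{2\mu_\nu\tau}$. Thus $z^n$ satisfies (2.13), and $\|u^n\|_Q\le2\|z^n\|_Q$.

### 3.2 Convergence under assumptions on the data only

Solutions of (3.1) need not be regular, so we now remove that assumption. Throughout this subsection, $d_\nu$ is independent of $t$, and $\sigma_\nu=d_\nu^{1/\alpha_\nu}$ is Lipschitz in all variables. We extend $\sigma_\nu$ to a bounded nonnegative Lipschitz function on $\mathbb R^q$ and put $s_\nu=\sigma_\nu^{\alpha_\nu/2}$.

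Functions on $\Omega$ are extended by zero. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm. On $\mathbb R^q$, the operator $D_{x_\nu}^{\alpha}$ is the Fourier multiplier $(\mathbf i\xi_\nu)^\alpha$. Define

$$
|v|_\nu^2=\int|\xi_\nu|^{\alpha_\nu}|\hat v|^2\,d\xi=c_{\alpha_\nu}\iint\frac{|v(x+re_\nu)-v(x)|^2}{|r|^{1+\alpha_\nu}}\,dr\,dx,
$$

$$
\mathcal V=\Big\{v\in L^2(\Omega):\ \|v\|_{\mathcal V}^2:=\|v\|^2+\sum_\nu|s_\nu v|_\nu^2<\infty\Big\}.
$$

In this Hilbert space, the boundary condition on the faces $x_\nu=0,1$ is imposed on $s_\nu v$. It is thus active only where $d_\nu>0$.

**Lemma 3.1.** *For $\phi,\psi\in C_c^\infty(\mathbb R^q)$,*

$$
(d_\nu D_{x_\nu}^{\alpha_\nu}\phi,\phi)\le-c|s_\nu\phi|_\nu^2+C\|\phi\|^2,\tag{3.4}
$$

$$
|(d_\nu D_{x_\nu}^{\alpha_\nu}\phi,\psi)|\le C\big(|s_\nu\phi|_\nu+\|\phi\|\big)\big(|s_\nu\psi|_\nu+\|\psi\|\big).\tag{3.5}
$$

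*In particular, $|s_\nu\phi|_\nu\le C\|\phi\|_{H^2}$, and both inequalities extend to $H^2(\mathbb R^q)$.*

*Proof.* Apply (2.4)–(2.6), with $\ell=Lh$, to the values on the lattice $x+h\mathbb Ze_\nu$. Multiply by $h^{-\alpha_\nu}$ and integrate over the slab $0<x_\nu<h$.

The form $h^{-\alpha_\nu}[\,\cdot\,]^2$ becomes a form whose Fourier multiplier is at most $C|\xi_\nu|^{\alpha_\nu}$ everywhere, and at least $c|\xi_\nu|^{\alpha_\nu}$ for $|\xi_\nu|\le\pi/h$. Now let $h\to0$ and use the consistency of $G^{(\nu)}$. ∎

The next lemma is a fractional version of Friedrichs' mollifier lemma [4].

**Lemma 3.2.** *$C_c^\infty(\Omega)$ is dense in $\mathcal V$.*

*Proof.* Fix $\nu$, omit it from the notation, and put $\theta=\alpha/2$. If $\sigma(x+re)\le\sigma(x)$ and $\sigma(x)>0$, then

$$
|s(x+re)-s(x)|\le\min\{\sigma(x)^\theta,\ L|r|\sigma(x)^{\theta-1}\}.
$$

The square of the right side has integral at most $CL^\alpha$ against $|r|^{-1-\alpha}dr$. Assigning each pair of points to the one with the larger $\sigma$, we obtain, for every $F\ge0$,

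$$
\iint\frac{|s(x+re)-s(x)|^2}{|r|^{1+\alpha}}\min\{F(x),F(x+re)\}\,dr\,dx\le C\int F.\tag{3.6}
$$

Let $\eta$ be smooth, supported in the unit ball, and of integral one. Put $\eta_\varepsilon=\varepsilon^{-q}\eta(\cdot/\varepsilon)$ and

$$
Jv=\eta_\varepsilon*v,\qquad Ev=sJv-J(sv),\qquad F(x)=\varepsilon^{-q}\int_{|y-x|<3\varepsilon}v(y)^2dy .
$$

We claim that $|Ev|_\nu\le C\|v\|$, uniformly in $\varepsilon$. Since $s$ is $\theta$-Hölder, $\|Ev\|\le C\varepsilon^\theta\|v\|$. This bounds the part $|r|>\varepsilon$ of the double integral defining $|Ev|_\nu^2$. For $|r|\le\varepsilon$,

$$
\begin{aligned}
Ev(x+re)-Ev(x)={}&\big(s(x+re)-s(x)\big)Jv(x+re)\\
&+\int\big(\eta_\varepsilon(x+re-y)-\eta_\varepsilon(x-y)\big)\big(s(x)-s(y)\big)v(y)\,dy .
\end{aligned}
$$

We have $|Jv(x+re)|^2\le C\min\{F(x),F(x+re)\}$, so (3.6) applies to the first term. The second is at most $C|r|\varepsilon^{\theta-1}F(x)^{1/2}$ in modulus. Since $\int F\le C\|v\|^2$, the claim follows.

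For $v\in C_c^\infty(\mathbb R^q)$, Lemma 3.1 and the identity $Ev=s(Jv-v)-(J(sv)-sv)$ show that $|Ev|_\nu\to0$ as $\varepsilon\to0$. By the claim, this holds for all $v\in L^2$. Consequently $|s(Jv-v)|_\nu\to0$ for $v\in\mathcal V$.

It remains to control the support. Multiplication by smooth functions preserves $\mathcal V$. By a partition of unity, we may therefore assume that $v$ is supported in a product of intervals, each equal to $[0,\frac23]$ or $[\frac13,1]$. Choose $\eta$ supported in the open orthant that points into $\Omega$ from the corresponding corner. Then $Jv\in C_c^\infty(\Omega)$ for small $\varepsilon$. ∎

By these lemmas, $-(\mathcal L\phi,\psi)$ extends uniquely to a bounded form $\mathfrak a$ on $\mathcal V$, and

$$
\mathfrak a(v,v)\ge c\|v\|_{\mathcal V}^2-C\|v\|^2 .
$$

Lions' theorem for such forms [11, Chapter 3] now gives well-posedness. For $\varphi\in L^2(\Omega)$ and $f\in L^2(\Omega\times(0,T))$, there is a unique $u\in L^2(0,T;\mathcal V)\cap H^1(0,T;\mathcal V')$ with $u(0)=\varphi$ and

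$$
\langle u_t,\psi\rangle+\mathfrak a(u,\psi)=(f,\psi)\qquad(\psi\in\mathcal V).
$$

This *weak solution* is given by Duhamel's formula for the semigroup generated by the operator $\mathcal A$ associated with $-\mathfrak a$.

We identify a grid function with the function that is constant on the cell centered at each interior node and zero elsewhere. Let $\mathcal P_h$ be the $L^2$ projection onto such functions.

**Theorem 3.2.** *Let each $d_\nu^{1/\alpha_\nu}$ be time-independent and Lipschitz on $\overline\Omega$, and let the formulas be admissible. For $\varphi\in L^2(\Omega)$ and $f\in L^2(\Omega\times(0,T))$, take*

$$
u^0=\mathcal P_h\varphi,\qquad f^{n-\frac12}=\frac1\tau\int_{t_{n-1}}^{t_n}\mathcal P_hf\,dt .
$$

*If $u$ is the weak solution, then $\max_n\|u(t_n)-u^n\|\to0$ as $\tau,h\to0$, with no relation between the step sizes.*

*Proof.* We first prove convergence of the resolvents. Fix a large $\lambda\ge\mu+1$ and $F\in L^2(\Omega)$, and put $z_h=(\lambda-A)^{-1}\mathcal P_hF$.

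By (2.6), $z_h$ is bounded in $L^2$, and the scaled discrete energies of the nodal products $y_{\nu,h}=s_\nu z_h$ are bounded. The Fourier transform of a cellwise constant function is dominated in modulus by the discrete transform of its nodal values. Hence

$$
\int_{|\xi|<\pi/h}|\xi_\nu|^{\alpha_\nu}|\hat y_{\nu,h}|^2\,d\xi\le C.
$$

Take any subsequence with $z_h\rightharpoonup z$. Then $y_{\nu,h}\rightharpoonup s_\nu z$, so $z\in\mathcal V$ by lower semicontinuity.

We identify the limit by Minty's device [12]. Let $\phi\in C_c^\infty(\Omega)$, with nodal values $\phi_h$. By (2.14),

$$
\|z_h-\phi_h\|^2\le\big(\mathcal P_hF-(\lambda-A)\phi_h,\ z_h-\phi_h\big).
$$

Since $A\phi_h\to\mathcal L\phi$ in $L^2(\Omega)$,

$$
\limsup\|z_h-\phi\|^2\le(F-\lambda\phi,z-\phi)-\mathfrak a(\phi,z-\phi).
$$

By Lemma 3.2, we may let $\phi\to(\lambda-\mathcal A)^{-1}F$ in $\mathcal V$. The right side then tends to zero. As the subsequence was arbitrary,

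$$
(\lambda-A)^{-1}\mathcal P_hF\to(\lambda-\mathcal A)^{-1}F\quad\text{in }L^2.\tag{3.7}
$$

Now suppose that $u\in C^1([0,T];\operatorname{Dom}\mathcal A)$, and put $v_h=(\lambda-A)^{-1}\mathcal P_h(\lambda-\mathcal A)u$. The convergence (3.7) is uniform for $F$ in compact sets. Therefore

$$
v_h\to u,\qquad v_h'\to u',\qquad Av_h\to\mathcal Au,
$$

uniformly in $t$. The residual of $v_h(t_n)$ in (2.2) thus tends to zero uniformly in $n$, and (2.13) proves convergence.

This covers all data in $\operatorname{Dom}\mathcal A^2\times C([0,T];\operatorname{Dom}\mathcal A^2)$. Such data are dense, so (2.13) and Duhamel's formula give the general case. ∎

If the coefficients vanish smoothly on their own faces, the full rate also follows from the data. The proof adapts Oleinik's energy method for degenerate second-order equations [13].

**Theorem 3.3.** *Suppose that each $d_\nu$ is the restriction of a nonnegative function in $C_c^\infty(\mathbb R^q)$ that vanishes for $x_\nu\notin(0,1)$. Suppose also that the zero extensions of $\varphi$ and $f$ are $C^\infty$ on $\mathbb R^q$ and $\mathbb R^q\times[0,T]$. Then the solution is regular. Hence, for admissible formulas, nodal data and $\mu\tau\le1$, the error is $O(\tau^2+h^p)$.*

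*Proof.* By Remark 2.1, Lemma 3.1 applies, $|\nabla d_\nu|\le Cs_\nu$, and $s_\nu$ is Lipschitz. We claim that

$$
(\mathcal Lv,v)_{H^k}\le C_k\|v\|_{H^k}^2\qquad(v\in H^{k+2}(\mathbb R^q)).\tag{3.8}
$$

Fix $\nu$ and omit it. For a multi-index $|\beta|\le k$, expand $\partial^\beta(dD^\alpha v)$ by Leibniz' rule and pair it with $\partial^\beta v$.

The term with no derivative on $d$ is bounded by (3.4), which supplies $-c|s\partial^\beta v|_\nu^2$. Terms with at least two derivatives on $d$ have norm at most $C\|v\|_{H^k}$, because $\alpha<2$.

Each remaining term has norm at most $C\|sD^{\alpha-1}z\|$, where $z$ is a derivative of $v$ of order $|\beta|$. The kernel of the commutator $[s,D^{\alpha-1}]$ is bounded by the integrable function $C\min\{1,|r|\}|r|^{-\alpha}$. Since $\alpha-1<\alpha/2$,

$$
\|sD^{\alpha-1}z\|\le\|D^{\alpha-1}(sz)\|+C\|z\|\le|sz|_\nu+C\|z\|.
$$

After summing over $\beta$, Young's inequality absorbs these terms. This proves (3.8).

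Since $\mathcal L$ has order less than two, the problem $u_t=\varepsilon\Delta u+\mathcal Lu+f$, $u(0)=\varphi$, is solvable in every $H^k(\mathbb R^q)$. By (3.8), its solutions are bounded in these spaces uniformly in $\varepsilon$. A weak limit as $\varepsilon\to0$ solves $u_t=\mathcal Lu+f$, and the equation shows that it lies in $C^\infty([0,T];H^k)$ for every $k$.

On the set $S=\{x_\nu\notin(0,1)\}$, the functions $d_\nu$, $f$ and $\varphi$ vanish. In every other direction, $S$ is a union of lines. The one-dimensional case of (3.4) on those lines gives $\frac{d}{dt}\int_Su^2\le C\int_Su^2$. Thus $u$ vanishes outside $\Omega$. It is therefore the solution of (3.1), and its zero extension is smooth. Theorem 3.1 completes the proof. ∎

## 4 Counterexamples

Call the scheme *$L^2$-stable* if, for $f=0$, it satisfies $\max_n\|u^n\|\le C\|u^0\|$ for all small $h$ and $\tau$. For time-independent coefficients, letting $\tau\to0$ then gives $\|e^{tA}\|\le C$ on $[0,T]$. By the semigroup property and the Laplace transform, there is a $\lambda>0$ such that

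$$
\|(\lambda-A)^{-1}\|\le C\quad\text{for all small }h.\tag{4.1}
$$

The first example shows that the Lipschitz modulus in (H1) is sharp for every order and every admissible formula.

**Example 4.1.** *Let $\omega$ be a concave modulus of continuity with $\omega(r)/r\to\infty$ as $r\to0$, and let $d(x)=\omega(|x-\frac12|)^\alpha$. Then $d^{1/\alpha}$ has modulus $\omega$, but no admissible formula gives an $L^2$-stable scheme.*

*Proof.* Assume (4.1). Take $M$ odd, number the nodes from the midpoint, and let $\delta$ be the unit vector there. The vectors $v=\lambda(\lambda-A)^{-1}\delta$ are bounded in $\ell^2$. They satisfy $v_0=1$, and at each interior node $i\neq0$,

$$
|(Gv)_i|=\lambda\Big(\frac h{\omega(|i|h)}\Big)^\alpha|v_i|\to0 .
$$

A weak limit $v\in\ell^2(\mathbb Z)$ therefore has $v_0=1$ and $Gv=\kappa\delta$ for some $\kappa$. Taking Fourier transforms gives $\hat v=\kappa/\hat\gamma$. Since $1/\hat\gamma\notin L^2(-\pi,\pi)$, we get $\kappa=0$ and $v=0$, a contradiction. ∎

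By Remark 2.1 and Theorem 3.1, nonnegative $C^{1,\alpha-1}$ coefficients with compact support in $\Omega$ give full-order convergence to regular solutions. With any smaller Hölder exponent, convergence itself can fail. An unstable $3\times3$ matrix for a two-sided equation was observed in [17, Remark 2.1]. The next example has fixed coefficients and diverges under mesh refinement.

**Example 4.2.** *Let $q=2$ and $\alpha_1=\alpha_2=\alpha\in(1,\frac54]$. There are nonnegative $d_1,d_2$, compactly supported in $\Omega$ and of class $C^s$ for every $s<\alpha$, with the following property. For some $\phi\in C_c^\infty(\Omega)$, the WSGD scheme with $\varphi=\phi$ and $f=-\mathcal L\phi$, whose exact solution is $u=\phi$, has unbounded $L^2$ error along the meshes $h_1=h_2=\tau/T=2^{-k}$.*

*Proof.* Take a smooth $\chi\ge0$, supported in $|x|<\frac12$, with $\chi(0)=1$. For $k\ge6$ and $h=2^{-k}$, put

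$$
P_1=(\tfrac12+8h,\tfrac12+8h),\quad P_2=P_1+(h,0),\quad P_3=P_1+(h,h),\quad P_4=P_1+(0,h),
$$

$$
B_{k,j}(x)=k^2h^\alpha\chi\big((x-P_j)/h\big).
$$

Define $d_1=\sum_k(B_{k,1}+B_{k,3})$ and $d_2=\sum_k(B_{k,2}+B_{k,4})$. Both series converge in $C^s$ for $s<\alpha$. The supports belonging to different $k$ have disjoint projections on each axis.

Fix $k$ and use the mesh $h=2^{-k}$. Values of $d_\nu^{1/\alpha}$ at neighboring nodes differ by at most $Ck^{2/\alpha}h$. By (2.6), inequality (2.14) holds with $Q=I$ and $\mu=Ck^2$. The scheme is therefore solvable for large $k$.

The error $e^n=\phi-u^n$ solves (2.2) with $e^0=0$ and source $R=\mathcal L\phi-A\phi$. On the four grid lines through the points $P_j$, both coefficients vanish at all other nodes, so the error vanishes there. Hence the four values $e^n(P_j)$ solve a closed system with matrix

$$
k^2\begin{pmatrix}w_1&w_0&0&0\\0&w_1&w_0&0\\0&0&w_1&w_2\\w_2&0&0&w_1\end{pmatrix}.
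$$

This matrix has the eigenvalue $\lambda=\kappa k^2$, where $\kappa=w_1+\sqrt{-w_0w_2}$. It has a corresponding real left eigenvector $\zeta$, independent of $k$, with no zero entry.

To see that $\kappa>0$, put $y=\alpha^2+\alpha-2$. For $\alpha\le\frac54$ we have $y<1$ and $y/\alpha\le0.65$. Thus

$$
-w_0w_2=\frac{\alpha^2(2-y)}8>\frac{\alpha^2}8>\frac{y^2}4=w_1^2 .
$$

Define $F_k(\phi)=h\sum_j\zeta_je^N(P_j)$, so that $|F_k(\phi)|\le C\|e^N\|$. Solving the scalar recurrence gives

$$
F_k(\phi)=\frac h\lambda\Big[\Big(\frac{2+\lambda\tau}{2-\lambda\tau}\Big)^N-1\Big]\sum_j\zeta_jR(P_j).
$$

For large $k$, the bracket is at least $e^{\kappa Tk^2}-1$.

Test this functional on $\phi_k(x)=\chi(2(x-P)/h)$, where $P$ is the midpoint of $P_3P_4$. This function vanishes at all nodes, so $A\phi_k=0$. Also $\mathcal L\phi_k$ vanishes at $P_1$, $P_2$ and $P_4$, while

$$
\mathcal L\phi_k(P_3)=\frac{k^2h^\alpha}{\Gamma(-\alpha)}\int_0^\infty\frac{\phi_k(P_3-re_1)}{r^{1+\alpha}}\,dr=ck^2 .
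$$

Consequently $|F_k(\phi_k)|\ge c2^{-k}(e^{\kappa Tk^2}-1)$, whereas $\|\phi_k\|_{C^m}\le C_m2^{km}$ for every $m$.

The continuous linear functionals $F_k$ are therefore not equicontinuous on the Fréchet space of smooth functions supported in $[\frac14,\frac34]^2$. By the Banach–Steinhaus theorem, $\sup_k|F_k(\phi)|=\infty$ for some $\phi$ in that space. ∎

The last example shows that the weight in Theorem 2.3 cannot be dropped when $\alpha\le\frac32$.

**Example 4.3.** *For $1<\alpha\le\frac32$ and $d(x)=1-x$, the WSGD scheme is not $L^2$-stable.*

*Proof.* Define $W_j$ by $\sum W_jz^j=(1-z)^{-\alpha}(a+bz)^{-1}$. The coefficients of $(1-z)^{-\alpha}$ increase and are comparable to $(j+1)^{\alpha-1}$. Since $0<b<a$, the alternating series bound gives

$$
c(j+1)^{\alpha-1}\le W_j\le C(j+1)^{\alpha-1}.
$$

Assume (4.1), and let $v=(\lambda-A^T)^{-1}(1,\dots,1)^T$, so that $\|v\|\le C$. Number the nodes from the right, and put $y_j=jh$, $m_j=y_jv_j$ and $m_{M+1}=0$. The equations for $v$ read

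$$
\sum_{l=1}^{j+1}w_{j+1-l}m_l=h^\alpha(\lambda v_j-1),\qquad1\le j\le M.
$$

Put $\beta=h^{1-\alpha}w_0m_1$. Inverting the convolution gives

$$
m_j=\beta h^{\alpha-1}W_{j-1}+h^\alpha\sum_{l=1}^{j-1}W_{j-1-l}(\lambda v_l-1),\qquad1\le j\le M+1.\tag{4.2}
$$

Divide by $y_j$. By the Cauchy–Schwarz inequality, the second term is then $O(y_j^{\alpha-3/2})$, which is bounded in the discrete $L^2$ norm. The first is $\beta$ times a sequence comparable to $y_j^{\alpha-2}$, whose norm tends to infinity because $\alpha\le\frac32$. Hence $\beta\to0$.

Next, (4.2) gives, for the positive parts,

$$
v_j^+\le Cy_j^{\alpha-2}\Big(|\beta|+h\sum_{l<j}v_l^+\Big).
$$

Since $h\sum_jy_j^{\alpha-2}\le C$, the discrete Gronwall inequality yields $h\sum_jv_j^+\le C|\beta|$. Taking $j=M+1$ in (4.2), we obtain

$$
0=m_{M+1}\le C|\beta|-h^\alpha\sum_{l=1}^MW_{M-l}\le C|\beta|-c .
$$

This is impossible for small $h$. ∎

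The same example in two dimensions, with $d_2=0$, shows that the set $\mathfrak D$ of uniformly well-conditioned energy matrices introduced in [8] can be empty for nonnegative affine coefficients. For $\sqrt2\le\alpha\le\frac32$, the scheme still converges with second order to regular solutions, by Theorem 3.1.

## 5 Concluding remarks

The Lipschitz modulus for $d^{1/\alpha}$ is the weakest modulus of continuity that guarantees $L^2$ stability of admissible schemes with nonnegative coefficients. For time-independent coefficients satisfying this condition in all variables, the same inequality yields well-posedness and convergence for all $L^2$ data. For the WSGD scheme with orders in $[\sqrt2,2)$, a single weight covers all nonnegative semiconcave coefficients, including those with simple zeros on the boundary.

Two questions are not settled here. One is whether the WSGD scheme converges for all smooth nonnegative coefficients when an order is below $\sqrt2$ and simple boundary zeros are present. Remark 2.2 shows that our weighted estimate cannot extend to orders near one. The other is whether smooth nonnegative coefficients always give unweighted $L^2$ stability when all orders exceed $3/2$.
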